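# The Cost of Ranking Most Arms Correctly: A Sharp Transition in Adaptive Ranking for Multi-Armed-Bandit Crowdsourcing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an α-ranking of K arms, each class consists of the arms within α of the best arm not yet ranked. We determine, up to logarithmic factors, how many pulls are needed to place a prescribed fraction of the arms in their correct classes when the qualities are independent and uniform. The cost is discontinuous in the granularity. Above an explicit constant times $K^{-2/3}$ it is $\Theta(K/\alpha^2)$. Below that value, and down to $\alpha=1/K$, it is $\tilde\Theta(\alpha^{-4})$. It therefore jumps from $K^{7/3}$ to $K^{8/3}$, and between these two budgets additional pulls do not improve the limiting accuracy. The upper bound $\tilde O(\alpha^{-4})$ comes from an algorithm that samples an uncertain comparison only while it can still affect a later class. Requiring ε-differential privacy adds $\tilde\Theta(K/(\epsilon\alpha))$ pulls on both sides of the transition.**

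***Index Terms*—Adaptive ranking, multi-armed bandits, phase transition, noise sensitivity, differential privacy**

## I. Introduction

A crowdsourcing platform that rates many items often needs only to sort them into tiers of similar quality. Chen et al. [1] formalized this task as *α-ranking*. The first class holds every arm within α of the best arm, the second holds every remaining arm within α of the best remaining arm, and so on. Their algorithm PPAR has the cost bound $O(K\ln K/\Delta_{\min}^2)$, where $\Delta_{\min}$ is the smallest gap between arms and class boundaries.

That bound concerns exact recovery. The experiments in [1] measure something else: they draw the qualities at random and report the fraction of arms placed correctly. *What does it cost to place, say, 99% of the arms correctly?*

With fixed boundaries, $O(1/\alpha^2)$ pulls per arm would suffice, because the arms near a boundary could be sacrificed. Here, however, each boundary is anchored at an arm that the previous boundary selects. One misplaced arm moves the next boundary, and the error may either die out or shift the class of every later arm.

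We show that this effect causes a sharp transition. Let the qualities be independent and uniform on $[0,1]$, let $1/K\le\alpha=o(1)$, and put

$$\chi=\frac1{K\alpha^{3/2}},\qquad \Phi(\chi)=\int_0^1\mathbb E\big(1-\chi\sqrt u\,|Z|\big)_+\,du,$$

where $Z$ is standard normal. The function Φ decreases continuously from 1 to 0. For a target accuracy $\gamma\in(0,1)$, let $\chi_\gamma$ solve $\Phi(\chi_\gamma)=\gamma$. The optimal cost under ε-differential privacy is (Theorem 6.5)

$$T^*=\begin{cases}\Theta\big(K/\alpha^2+K/(\epsilon\alpha)\big),&\limsup\chi<\chi_\gamma,\\[2pt] \tilde\Theta\big(\alpha^{-4}+K/(\epsilon\alpha)\big),&\liminf\chi>\chi_\gamma.\end{cases}$$

For $\gamma=0.99$ the transition is at $\alpha\approx14.1\,K^{-2/3}$. Our contributions are as follows.

- We give a private algorithm that attains the second rate. For constant ε and $\alpha\le(K\ln^2K)^{-2/3}$ its cost is $O(\alpha^{-4})$, with no logarithmic factor. On every instance, all the classes it announces are correct with a prescribed confidence.
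- We prove lower bounds for all adaptive algorithms. For $\alpha=o(K^{-2/3})$, a budget of $o(\alpha^{-4})$ forces the accuracy to zero. For α of order $K^{-2/3}$ and constant ε, every budget with $K^{7/3}\ll T\ll K^{8/3}$ has optimal accuracy $\Phi(\chi)+o(1)$.
- We show that exact recovery on the same instances costs $\Omega(K^2/\alpha^2)$. Our rates thus cannot be obtained by improving an exact algorithm.

For example, take $\alpha=K^{-3/4}$ and constant ε. The gap $\Delta_{\min}$ is typically $O(\alpha/K)$, so the bound of [1] is at least of order $K^{4.5}\ln K$. Every exact algorithm needs $\Omega(K^{3.5})$ pulls, whereas 99% accuracy costs $\Theta(K^3)$.

Sec. II reviews related work and Sec. III states the model. Sec. IV presents the algorithms and Sec. V analyzes the main one. Sec. VI proves the lower bounds and locates the transition. Sec. VII concludes.

## II. Related Work

Coarse ranking with prescribed class sizes was studied by Katariya et al. [2] and by Karpov and Zhang [3]. Splitting the arms at their largest gap was studied in [4]. The problem closest to that of [1] is finding all ε-good arms, due to Mason et al. [5], which amounts to finding the first class of an α-ranking. None of these problems has a long chain of dependent boundaries.

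Several papers allow some arms to be misclassified. Tao et al. [6] and Ouhamma et al. [7] minimized the expected number of errors against a known threshold. Heckel et al. [8] considered approximate ranking from pairwise comparisons. Gao [9] found phase transitions, governed by the signal-to-noise ratio, for estimating ranks from pairwise interactions. The transition here has a different cause, namely the propagation of errors between boundaries. We know of no earlier bound for α-ranking with a fraction of errors.

For privacy we add Laplace noise to averages of fresh samples, as Sajed and Sheffet [10] did, and use a packing argument in the style of [11]. See [12] for recent work on private best arm identification. We claim no new privacy technique.

Our proofs also draw on probability theory. The class boundaries form a counter with a dead time [13]. That a limit of coalescing random walks is destroyed by small noise is due to Tsirelson [14]. The comparisons that our algorithm keeps sampling are analogous to the relevant separation points of the Brownian net [15]. Coupling an instance with a slightly deformed copy follows the approach of Chatterjee [16]. We borrow these ideas but need no theorem from these papers.

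## III. System Model and Problem

### A. Model

There are $K$ arms with qualities $\beta_1,\dots,\beta_K$, independent and uniform on $[0,1]$. Each arm has a row of i.i.d. rewards in $[0,1]$ with mean $\beta_i$. A pull costs one unit and reveals the next entry of that row. Our upper bounds hold for all such reward distributions, and our lower bounds use Bernoulli rewards.

Throughout, $K\to\infty$, $\alpha\to0$ and $\alpha\ge1/K$. The parameter $\epsilon\in(0,\infty]$ may vary arbitrarily with $K$. Implied constants may depend on parameters declared fixed, but never on $K$, α or ε.

### B. Adaptive Ranking with a Target Accuracy

*Definition 3.1 (α-ranking [1]):* The *leader* of class $C_l$ is the best arm outside $C_1\cup\dots\cup C_{l-1}$. The class $C_l$ consists of all arms outside this union whose quality is within α of the leader's.

This is Definition 3.1 of [1], with its width condition applied to the last class as well.

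*Definition 3.2 (Accuracy and cost):* An algorithm with budget $T$ makes at most $T$ adaptive pulls and outputs a class index for each arm. Its *accuracy* is the expected fraction of correct indices. It is *ε-differentially private* if changing one reward changes the probability of any set of outputs by a factor of at most $e^\epsilon$. For fixed $\gamma\in(0,1)$, $T^*$ is the least budget with which such an algorithm has accuracy at least γ for Bernoulli rewards.

This accuracy is the per-class accuracy of [1, Sec. VI], weighted by class size.

### C. Positions, Heights and Cells

Give arm $i$ the *position* $x_i=K(1-\beta_i)$, and put $m=\alpha K\ge1$. We identify arms with their positions. The ranking has two useful descriptions.

First, let $G$ be the directed graph with an edge $(x,x')$ whenever $x'-x>m$. We call $x'$ the *head* of the pair and $|x'-x-m|$ its *gap*. Let $\mathrm{ht}_H(z)$ be the largest number of vertices on a path of a graph $H$ ending at $z$. By induction on the class, the class of $z$ is $\mathrm{ht}_G(z)$.

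Second, put $b_0=0$, let $E_l$ be the distance from $b_{l-1}$ to the next arm, and put $b_l=b_{l-1}+E_l+m$. Then $C_l$ is the set of arms in the *cell* $(b_{l-1},b_l]$. The index of the cell containing $x$ depends only on the arms before $x$. If the arms form a unit-rate Poisson process Π on $(0,\infty)$, the $E_l$ are independent $\mathrm{Exp}(1)$ variables and

$$b_l=l(m+1)+S_l,\qquad S_l=\sum_{j\le l}(E_j-1).\tag{1}$$

The last boundary thus fluctuates by about $1/(m\sqrt\alpha)=\chi$ class widths.

To pass between the two models, fix a small $\eta>0$ and let $K'=(1-\eta)K$. Our instance is Π conditioned to have $K$ points in $[0,K]$. Its restriction to $[0,K']$ therefore has density

$$W=\frac{\mathbb P(\mathrm{Poi}(\eta K)=K-j)}{\mathbb P(\mathrm{Poi}(K)=K)}\bigg|_{j=|\Pi\cap[0,K']|}=O(\eta^{-1/2})\tag{2}$$

with respect to the law of $\Pi\cap[0,K']$.

## IV. Algorithm

Both algorithms use one primitive. To *estimate an arm with tolerance $s$ and failure probability δ*, pull it

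$$n=\big\lceil C\big(K^2/s^2+K/(\epsilon s)\big)\ln(4/\delta)\big\rceil$$

more times. Add $\mathrm{Lap}(1/(\epsilon n))$ to the average of these rewards, convert the result to a position, and clip it to $[0,K]$. For a suitable absolute constant $C$, Hoeffding's inequality and the Laplace tail bound give an error of at most $s/4$ with probability at least $1-\delta$.

For coarse granularity we replace the boundaries in (1) by their means.

**Algorithm 1: GRID**

1. Estimate each arm with tolerance $\eta m$ and failure probability η.
2. Assign an arm with estimate $\hat x$ to class $\lceil\hat x/(m+1)\rceil$.

For fine granularity the boundaries must be tracked. Given $\rho\le1/400$, put

$$w=\frac m{10},\qquad s_k=\frac{2^{-k}m}{100},\qquad \kappa(a)=\min\Big\{k:s_k\le\frac{\rho}{\sqrt{a+1}}\Big\}\quad(a\ge0),$$

and $\kappa(-1)=0$. Let $t^*=\lfloor(1-2\eta)K/w\rfloor$ and $\ell_k=\kappa(t^*)-k+1$. An estimate *at level $k$* has tolerance $s_k$. The $n$-th such estimate is given failure probability $\eta/(4n^2\ell_k^2)$.

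To *test* a pair at level $k$, compute $\hat x'-\hat x-m$ from level-$k$ estimates. Declare an edge if this exceeds $s_k/2$ and a non-edge if it is below $-s_k/2$. Otherwise the pair stays *open*. A graph is *admissible* if it agrees with all declarations made so far.

*Definition 4.1 (Critical pair):* During stage $t$ of Algorithm 2, an open pair $e$ is *critical* if $\mathrm{ht}_H(z)>\mathrm{ht}_{H-e}(z)$ for some admissible $H$ and some arm $z$ with $\mathrm{bl}(z)\ge t$.

**Algorithm 2: LAZY**

1. Estimate all arms and test all pairs at level 0. Give each arm the *block* $\mathrm{bl}(x)=\lfloor\hat x/w\rfloor$.
2. For each stage $t=0,\dots,t^*$:
   - **Refinement.** For $b=0,\dots,t$ and $k=\kappa(t-b-1)+1,\dots,\kappa(t-b)$, collect the critical pairs with head in block $b$. Estimate each arm in these pairs once at level $k$, and test these pairs.
   - **Ranking.** For each arm $z$ in block $t$, announce $\mathrm{ht}_H(z)$ if it is the same for all admissible $H$.
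3. Abstain on all other arms. Abstentions count as errors.

Blocks strictly increase along the edges of any admissible graph, so the heights are well defined. We count only pulls, and criticality may be decided by exhaustive search.

The schedule has a simple motivation. After $a$ stages, a comparison at a boundary is still open with probability about $\rho/\sqrt a$. Its two outcomes still lead to different rankings with probability about $1/\sqrt a+1/m$. Once the product of these probabilities has a small sum over $a$, few comparisons are critical at any time.

## V. Algorithm Analysis

This section analyzes LAZY. GRID is analyzed in Sec. VI-C, together with its matching lower bound.

### A. Adaptive Ranking Analysis

Let $\mathcal E$ be the event that every level-$k$ estimate has error at most $s_k/4$, for all $k$. Then $\mathbb P(\mathcal E)\ge1-\eta$ on every instance. On $\mathcal E$, the graph $G$ is admissible, and a pair left open at level $k$ has gap at most $s_k$.

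Fix a stage $t$ and call an arm *old* if its block is less than $t$. Define the *age* $a(x)=t-\lfloor x/w\rfloor$, and put

$$R(x)=\frac{4\rho}{\sqrt{\max\{a(x),1\}}}\le\frac1{100},\qquad \tau(x)=x+m+R(x).$$

Let $\psi(x)$ be the first arm after $\tau(x)$, or ∞ if there is none. The maps $R$, τ and ψ are nondecreasing. The *orbit* of $x$ is $x,\psi(x),\psi^2(x),\dots$

Level-0 errors on $\mathcal E$ are at most $w/40$. Hence a pair $(x,x')$ with gap at most $m/50$ satisfies

$$a(x)-(t-\mathrm{bl}(x'))\in\{9,10,11\}.\tag{3}$$

A pair that is critical now was critical at all earlier moments, because the admissible graphs and the eligible arms $z$ only become fewer. It has therefore taken every test scheduled for the block of its head. With (3), this shows that on $\mathcal E$ a critical pair $(x,x')$ with an old head has

$$|x'-x-m|\le\rho/\sqrt{t-\mathrm{bl}(x')}\le R(x).\tag{4}$$

We now describe critical pairs in terms of the positions alone.

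*Definition 5.1 (Trail):* A *shortcut* is a pair of arms $(y,v)$ with $a(y)\ge1$ and $y+m-2R(y)\le v\le\tau(y)$. It *survives to $x$* if $\psi^n(v)<\psi^{n+1}(y)$ for every $n\ge0$ with $\psi^n(v)\le x$. Let $v_0$ be the first arm. A *trail* is a sequence of $q\ge0$ shortcuts $(y_i,v_i)$ such that:

- $y_i$ lies on the orbit of $v_{i-1}$;
- the $i$-th shortcut survives to $y_{i+1}$ for $i<q$;
- the last shortcut survives to $tw-2m$.

*Lemma 5.1:* Assume $\mathcal E$, and let $e=(u,v)$ be critical at some moment of stage $t$.

(a) If $v$ is old, some trail has a shortcut $(y_i,v_i)$ with $v_i=v$ and $u\in[y_i,y_i+3R(y_i)]$.

(b) Suppose that $\mathrm{bl}(v)=t$ and that all critical pairs with head in block $t$ have gap at most $s\le s_0$. Then for some trail, the orbit of $v_q$ contains an arm $y$ with $u\in[y,y+2s]$ and $|v-y-m|\le s$.

*Proof.* Take $H$ and $z$ as in Definition 4.1. Switch the open pairs that are not critical to their true values, one at a time. This changes neither $\mathrm{ht}_H(z)$ nor $\mathrm{ht}_{H-e}(z)$, so we may assume that $H$ differs from $G$ only on critical pairs.

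By (4), a pair $(x,x')$ with an old head and $x'>\tau(x)$ is an edge of $H$. Call such edges *strong*, and call the other edges with old heads *weak*. A weak edge has gap at most $R(x)$.

Among the longest paths of $H$ ending at $z$, choose a path $P$ with the fewest weak edges. It contains $e$, and its old vertices form a nonempty initial segment. Let $(u_1,v_1),\dots,(u_q,v_q)$ be its weak edges and $u_{q+1}$ its last old vertex. Let $n_i$ be the number of edges from $v_i$ to $u_{i+1}$, counted from the start of $P$ when $i=0$. Put $y_{i+1}=\psi^{n_i}(v_i)$. Monotonicity gives $y_{i+1}\le u_{i+1}$.

We claim that

$$\psi^n(v_i)<\psi^{n+1}(y_i)\qquad(1\le i\le q,\ 0\le n\le n_i).\tag{5}$$

Otherwise, the vertex $o$ of $P$ that is $n$ steps after $v_i$ satisfies $o\ge\psi^n(v_i)\ge\psi^{n+1}(y_i)$. Reroute $P$ along the orbit of $v_{i-1}$ to $\psi^n(y_i)$ and then to $o$, starting at $v_0$ if $i=1$. The new heads are $o$ and arms more than $m$ before $o$, so they are old and the new edges are strong. The new path has the same length and fewer weak edges, a contradiction.

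Taking $n=0$ in (5) gives $u_i+m-R(u_i)\le v_i\le\tau(y_i)$. Thus $u_i-y_i\le R(u_i)+R(y_i)<w$, which implies $R(u_i)\le2R(y_i)$. So $(y_i,v_i)$ is a shortcut and $u_i\le y_i+3R(y_i)$. By (5), it survives to $y_{i+1}$.

Moreover, $\psi^{n_q+1}(v_q)>tw-2m$. Otherwise this arm would have a declared edge to the first vertex of $P$ that is not old, and following the orbit of $v_q$ would lengthen $P$. Hence the last shortcut survives to $tw-2m$, and we have a trail.

In case (a), $e$ is weak by (4), so it is one of the $(u_i,v_i)$. In case (b), $u=u_{q+1}$, and we take $y=y_{q+1}\le u$. If $v>y+m+s$, then $(y,v)$ is not critical and is an edge of $H$ other than $e$. This gives a longest path avoiding $e$, which is impossible. Hence $u+m-s\le v\le y+m+s$, proving (b). □

In the next two lemmas the arms form the Poisson process Π, revealed from left to right. Put $Q(d)=d^{-1/2}+1/m$.

*Lemma 5.2:* Let $(y,v)$ be a shortcut, where $v$ is a stopping position and $y$ is known at $v$. Let $d\ge1$. Given Π up to $v$, the probability of survival to $y+(d-21)w$ is $O(Q(d))$.

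*Proof.* Put $X_n=\psi^n(v)$, $Y_n=\psi^{n+1}(y)$ and $D_n=Y_n-X_n$. Monotonicity gives $X_n\le Y_n\le X_{n+1}$. Hence the numbers $\delta_n=R(Y_n)-R(X_n)\ge0$ have sum at most 1. Also, $D_0$ is an $\mathrm{Exp}(1)$ variable plus a constant in $[0,1]$, and the value $D_n=0$ is absorbing.

Condition on Π up to $Y_n$, and suppose $0<D_n\le m$. Both $\tau(X_n)$ and $\tau(Y_n)$ lie in the unrevealed region, at distance $g=D_n+\delta_n$ from each other. Thus $D_{n+1}$ is distributed as $(g-E+E')\mathbf 1\{E\le g\}$, with $E,E'$ independent $\mathrm{Exp}(1)$. Given $E>g$, the variable $g-E+E'$ has mean 0 and second moment 2. Conditionally, therefore,

$$\mathbb ED_{n+1}=g,\qquad \mathbb ED_{n+1}^2=g^2+2\,\mathbb P(D_{n+1}>0).\tag{6}$$

For $1\le h\le m$, let ν be the first $n$ with $D_n=0$ or $D_n>h$. By (6), $\mathbb ED_{n\wedge\nu}\le3$, so $\mathbb P(D_{n\wedge\nu}>h)\le3/h$. By memorylessness, the first value above $h$ is stochastically at most $h+1+\mathrm{Exp}(1)$, whose second moment is at most $10h^2$. Hence $\mathbb ED_{n\wedge\nu}^2\le3h+30h$.

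The second identity in (6) now gives $2n\,\mathbb P(\nu>n)\le33h$. Taking $h=\min\{m,\sqrt n\}$ yields $\mathbb P(D_n>0)=O(Q(n))$.

We may assume $d\ge100$. Let $n=\lfloor d/100\rfloor$. Then $X_n-y$ is at most $1.01m(n+1)$ plus a sum of $n$ independent $\mathrm{Exp}(1)$ variables. By Chebyshev's inequality, $X_n\le y+(d-21)w$ except with probability $1/n$. In that case survival implies $D_n>0$. □

Lemma 5.1 and (3) bound the number of arms in each refinement by one of the following variables.

- For $a\ge1$, let $N(t,a)$ be the sum of $1+|\Pi\cap[y_i,y_i+3R(y_i)]|$ over all trails and all their shortcuts with $a(y_i)-a\in\{9,10,11\}$. This covers block $t-a$.
- For $s\le s_0$, let $N'(t,s)$ be the sum over trails of $X+\mathbf 1\{X>0\}\,|\Pi\cap[y,y+2s]|$. Here $y$ is the unique arm, if any, of age 9, 10 or 11 on the orbit of $v_q$, and $X=|\Pi\cap[y+m-s,y+m+s]|$. This covers block $t$.

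*Lemma 5.3:* There is an absolute constant $C_1$ with the following property. Put $r(a)=C_1\rho/\sqrt a$, $f(a)=r(a)Q(a)$ and $F=\sum_{a=1}^{t^*}f(a)$. If $F\le1/6$, the expected number of nonempty trails is at most $2F$, and

$$\mathbb EN(t,a)=O(f(a)),\qquad \mathbb EN'(t,s)\le12s.$$

*Proof.* Fix the ages $a_1>\dots>a_q\ge1$ of $y_1,\dots,y_q$, and put $a_{q+1}=0$. An orbit has at most one arm of each age, so $y_i$ is a stopping position determined by $v_{i-1}$ and $a_i$. Whether the previous shortcut has survived is known at $y_i$.

Given Π up to $y_i$, the expected number of choices for $v_i$ is $3R(y_i)$. Enumerate these choices as successive stopping positions and apply Lemma 5.2 to each, with $d=a_i-a_{i+1}$. The expected number of trails with these ages is at most

$$\prod_{i=1}^q r(a_i)\,Q(a_i-a_{i+1}).\tag{7}$$

Since $r$ decreases, the $i$-th factor is at most $f(a_i-a_{i+1})$. The sum over ages is thus at most $F^q$, which proves the first claim.

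For $N(t,a)$ we use

$$\sum_{0<a'<a}Q(a-a')\,r(a')\,Q(a')\le3F\,Q(a).\tag{8}$$

Indeed, if $a'\le a/2$ then $Q(a-a')\le\sqrt2\,Q(a)$. If $a'>a/2$ then $Q(a')\le\sqrt2\,Q(a)$ and $r(a')\le r(a-a')$.

Now mark a shortcut of a given age $a$ in (7). The earlier shortcuts contribute a factor of at most $\sum_jF^j\le2$. By (8), the marked and later shortcuts contribute at most $f(a)\sum_j(3F)^j\le2f(a)$. The weight of the marked shortcut multiplies the expectation by at most 3, because $(y_i,y_i+3R(y_i)]$ is revealed after $y_i$ and before any choice of $v_i$. Summing over the three ages gives the second claim.

For $N'(t,s)$, the trail is known at $y$. Given Π up to $y$, its term has mean at most $2s+\min\{1,2s\}(1+2s)\le6s$. The expected number of trails, including the empty one, is at most 2. □

*Theorem 5.1:* On every instance, all classes announced by LAZY are correct with probability at least $1-\eta$. For fixed $\gamma<1$, there are constants $\eta,c>0$ such that LAZY with $\rho=c/(\ln K+\chi)$ has accuracy at least γ for large $K$, when stopped at a budget of

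$$O\Big(\frac1{\alpha^4}+\frac{K^2\ln^4K}{\alpha}+\frac{K\ln^2K}{\epsilon\alpha}\Big).$$

*Proof.* The first claim holds because $G$ is admissible on $\mathcal E$.

Since $t^*\le10/\alpha$, we have $F=O(\rho(\ln K+\chi))=O(c)$. For $t\le t^*$ and large $K$, the trails and the variables $N,N'$ depend only on the arms in $[0,K']$. By (2), their expectation bounds hold for our instance up to a factor $O(\eta^{-1/2})$.

*Accuracy.* An abstention at stage $t$ requires a critical pair with head in a block at most $t$. On $\mathcal E$, Lemma 5.1 then gives a nonempty trail or $N'(t,\rho)\ge1$. Under Π this has probability at most $2F+12\rho=O(c)$.

Block $t$ lies in a fixed interval of length $3w$, whose number of points has $L^2$ norm $O(m)$. By the Cauchy–Schwarz inequality and (2), the expected fraction of arms lost in this way is $O(\sqrt{c/\eta})$. Blocks beyond $t^*$ and the failure of $\mathcal E$ lose a further $O(\eta)$.

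*Cost.* Let $N_k$ be the bound on the number of level-$k$ estimates obtained by summing $N$ or $N'$ over the stages, with $N_0=K=100s_0/\alpha$. For $1\le k\le\kappa(0)$, each stage contributes $N'(t,s_{k-1})$, and $s_k>\rho/2$. For $k>\kappa(0)$, each stage contributes at most $N(t,a)$ for a single $a$, which satisfies $s_k=\Theta(\rho/\sqrt a)$. In all cases Lemma 5.3 gives

$$\mathbb EN_k=O\Big(\frac{s_k}{\alpha}\Big(\min\Big\{1,\frac{s_k}\rho\Big\}+\frac1m\Big)\Big).\tag{9}$$

There are $O(\ln K)$ levels, and $s_k=\Theta(2^{\ell_k}\rho\sqrt\alpha)$. Since $\rho\chi\le c$, (9) gives $\mathbb EN_k=O(4^{\ell_k})$. By Markov's inequality, with probability at least $1-\eta$ we have $N_k=O(8^{\ell_k})$ for all $k$.

On this event and $\mathcal E$, a level-$k$ estimate costs $O(\ell_k(K^2/s_k^2+K/(\epsilon s_k)))$ pulls. By (9),

$$\sum_k\ell_k\,\mathbb EN_k\,\frac{K^2}{s_k^2}=O\Big(\frac{K^2}{\alpha\rho}\sum_k\ell_k\big(1+2^{-\ell_k}\chi\big)\Big)=O\Big(\frac{K^2}\alpha\big(\ln^4K+\chi^2\big)\Big),$$

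$$\sum_k\ell_k\,\mathbb EN_k\,\frac K{\epsilon s_k}=O\Big(\frac{K\ln^2K}{\epsilon\alpha}\Big).$$

Note that $K^2\chi^2/\alpha=\alpha^{-4}$. Another application of Markov's inequality shows that the stated budget, with a large enough constant, is exceeded with probability $O(\eta)$. Choose η small and then $c$ small. □

### B. Privacy Preserving

*Theorem 5.2:* GRID and LAZY are ε-differentially private, even if all their estimates are released.

*Proof.* Every decision is a function of earlier noisy averages. For a fixed sequence of these averages, a given reward enters at most one of them. If that average has $n$ terms, changing the reward shifts it by at most $1/n$. One Laplace factor in the joint density changes, by a ratio of at most $e^\epsilon$. □

## VI. Lower Bounds and the Transition

### A. The Cost of Locating Individual Arms

*Theorem 6.1:* $T^*=\Omega(K/\alpha^2+K/(\epsilon\alpha))$.

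*Proof.* Consider an algorithm with budget $T$ and accuracy at least γ. At most $\gamma K/4$ arms are pulled more than $n=\lceil4T/(\gamma K)\rceil$ times.

The class of arm $i$ is the index of the cell containing $x_i$ among the cells formed by the other arms, truncated at $K$. Each cell has length at most $m$ plus a spacing of those arms, and different cells use different spacings. The squared spacings have expected sum at most $2K$. So for $\Lambda=16/\gamma$, the cells longer than $(\Lambda+1)m$ have expected total length at most $4K/\Lambda=\gamma K/4$.

Hence for some $i$, with probability at least $\gamma/2$, arm $i$ is pulled at most $n$ times and is correctly assigned to a cell of length at most $(\Lambda+1)m$. Simulate the other arms, and replace the rewards of arm $i$ after the $n$-th by zeros. This gives an ε-private map from $n$ Bernoulli(β) samples to an interval $I$ of length at most $(\Lambda+1)\alpha$. For uniform β it satisfies $\mathbb P(\beta\in I)\ge\gamma/2$.

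After permuting the samples at random, the law $P_j$ of $I$ depends only on their sum $j$, and $\int P_j(\beta\in I)\,d\beta\le(\Lambda+1)\alpha$. Stirling's formula gives $\sum_j\max_\beta\mathbb P(\mathrm{Bin}(n,\beta)=j)=O(\sqrt n)$. Thus $\alpha\sqrt n=\Omega(1)$.

Privacy gives $P_j\le eP_{j'}$ whenever $\lfloor\epsilon j\rfloor=\lfloor\epsilon j'\rfloor$. There are at most $\epsilon n+1$ such groups, so $\alpha(\epsilon n+1)=\Omega(1)$. Both bounds follow because $\alpha\to0$. □

### B. Moving the Boundaries Without Being Detected

From now on we run an algorithm on $\Pi\cap[0,K']$ by adding the missing arms uniformly in $(K',K]$ and labeling all arms at random. Weighting by $W$ recovers the original experiment. If there are more than $K$ points, then $W=0$ and the output is arbitrary.

Fix $B\ge1$. With $E\sim\mathrm{Exp}(1)$, put

$$\zeta(y)=\min\{y,B\}-\mathbb E\min\{E,B\},\qquad\mu=\mathbb E[E\zeta(E)]>0.$$

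For $0\le p\le1/(2B)$, let $h$ be the increasing map that carries $\mathrm{Exp}(1)$ to the density $(1+p\zeta(y))e^{-y}$. Comparing tails gives

$$\theta(y):=h(y)-y=\ln\big(1+p\,\mathbb E[\zeta(E)\mid E>h(y)]\big)\in[0,pB],\qquad\mathbb E\theta(E)=p\mu.\tag{10}$$

Given indices $l_0<l_1$, define the *$p$-counter* on Π as follows. Start from $b_0^p=0$. Its $l$-th leader is the first point after $b^p_{l-1}$, at distance $E_l^p$. Put $\theta_l=\theta(E_l^p)$ for $l_0<l\le l_1$ and $\theta_l=0$ otherwise, and set

$$b_l^p=b_{l-1}^p+E_l^p+\theta_l+m.$$

Map each interval $[b_l^p-m-\theta_l,\,b_l^p]$ affinely onto $[b_l^p-m,\,b_l^p]$. Call the resulting configuration $\Pi^p$.

No point moves by more than $pB$, and the cells of $\Pi^p$ are exactly the intervals $(b_{l-1}^p,b_l^p]$. Write $\mathrm{rk}^p(x)$ for the index of the one containing $x$. This is the class in $\Pi^p$ of an arm originally at $x$.

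*Lemma 6.1:* Let $p\to0$ and $l_0=\Omega(1/\alpha)$.

(a) If $Tp^2/K^2\to0$, the runs on Π and $\Pi^p$ can be coupled so that, with probability $1-o(1)$, the same arms lie in $[0,K']$ and the outputs coincide.

(b) Put $\mathcal L=\prod_{l_0<l\le l_1}(1+p\zeta(E_l))$. The law of $\Pi^p$ is within total variation distance $pB\sqrt{l_1/m}$ of the law with density $\mathcal L$ with respect to Π. Also $\mathbb E\mathcal L^2\le e^{p^2l_1}$.

*Proof.* (a) A point crosses $K'$ with probability at most $pB$. The moved arms in $[0,K']$ have qualities bounded away from 0 and 1, and each quality changes by at most $pB/K$. Given the two instances, the Kullback–Leibler divergence between the runs is therefore $O(Tp^2/K^2)$. Apply Pinsker's inequality.

(b) The cells of $\Pi^p$, viewed from their left ends, are independent. In a modified cell the distance to the leader has density $(1+p\zeta(y))e^{-y}$. The leader is followed by a Poisson process of rate $1+\theta_l/m$ on an interval of length $m$. Its divergence from the unit-rate process is at most $\theta_l^2/m$. The chain rule and Pinsker's inequality give the first claim. The second follows from $\mathbb E\zeta(E)^2\le1$. □

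### C. The Accuracy Plateau

Suppose $\chi\to\chi_0<\infty$, so that $m\to\infty$. Fix $u\in(0,1-\eta)$ and put $n=\lfloor uK/(m+1)\rfloor$. Choose an arm uniformly from $I_n=(n(m+1),(n+1)(m+1)]$, which contains one with probability $1-o(1)$. Write its position as $(n+U)(m+1)$ and the index output for it as $n+A$. We view $A$ in the compact space $\mathbb Z\cup\{\pm\infty\}$.

*Lemma 6.2:* Let $T=o(K^2/\alpha)$. In every subsequential limit $(W,U,A,Z)$ of $(W,U,A,S_n/\sqrt n)$, the standard normal $Z$ is independent of $(W,U,A)$. The true class of the chosen arm, minus $n$, converges jointly to $\lceil U-\chi_0\sqrt u\,Z\rceil$.

*Proof.* For an integer $B\ge2$, take $l_0=\lfloor n/B\rfloor$ and $l_1=n$. Pass to a further subsequence on which $n^{-1/2}\sum_{l_0<l\le n}\zeta(E_l)$ also converges jointly, for every $B$. Its limit $Z_B$ is a centered normal variable, and $Z_B\to Z$ in $L^2$ as $B\to\infty$.

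Fix $\lambda\ge0$ and take $p=\lambda/\sqrt n$. Since $n\sim u/\alpha$, we have $Tp^2/K^2\to0$. With probability $1-o(1)$ no arm crosses an endpoint of $I_n$. By Lemma 6.1(a), any continuous function $g(W,U,A)$ has the same mean under Π and $\Pi^p$, up to $o(1)$.

By Lemma 6.1(b), the latter mean is $\mathbb E[g\mathcal L]+o(1)$, and $\mathcal L$ is bounded in $L^2$. Expanding $\ln\mathcal L$ to second order and passing to the limit gives

$$\mathbb E\big[g\,e^{\lambda Z_B}\big]=\mathbb Eg\cdot\mathbb Ee^{\lambda Z_B}\qquad(\lambda\ge0).$$

Both sides are entire functions of λ, so the identity also holds for imaginary λ. Thus $Z_B$ is independent of $(W,U,A)$, and so is $Z$.

Finally, $\sqrt n/(m+1)\to\chi_0\sqrt u$. By (1), $b_{n+j}/(m+1)-n$ converges jointly to $j+\chi_0\sqrt u\,Z$ for each fixed $j$. The last claim follows, since $U-\chi_0\sqrt u\,Z$ is almost surely not an integer. □

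*Theorem 6.2:* Let $\chi\to\chi_0<\infty$. Every algorithm with budget $o(K^2/\alpha)$ has accuracy at most $\Phi(\chi_0)+o(1)$. GRID uses $O(K/\alpha^2+K/(\epsilon\alpha))$ pulls and has accuracy at least $\Phi(\chi_0)-O(\eta)-o(1)$.

*Proof.* Put $\sigma=\chi_0\sqrt u$. Given $U$, the most likely value of $\lceil U-\sigma Z\rceil$ is 1, because the normal density is symmetric and unimodal. Also, $U$ is uniform and independent of $W$, and $\mathbb EW=1$. Lemma 6.2 gives

$$\limsup\mathbb E\big[W\mathbf 1\{\text{the chosen arm is correct}\}\big]\le\mathbb P(0<U-\sigma Z\le1)=\mathbb E(1-\sigma|Z|)_+.$$

It also shows that the answer $n+1$ attains this limit.

We have $|\Pi\cap I_n|/(m+1)\to1$ in $L^2$. Integrate over $u\in(0,1-\eta)$, using Fatou's lemma for bounded functions. The arms beyond $K'$ contribute at most η. Letting $\eta\to0$ proves the upper bound.

The same integration shows that the index $\lceil x/(m+1)\rceil$ is correct for an expected fraction $\Phi(\chi_0)+o(1)$ of the arms. GRID outputs this index for each arm with probability $1-O(\eta)$. □

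### D. Fine Granularity

Take $B=1$, $l_0=\lceil\eta/\alpha\rceil$ and $l_1=\lceil1/\alpha\rceil$. Run two counters with parameters $p<p'\le1/2$ on the same Π. A point is a *registration* if it is a leader for at least one counter, and a *solo* if it is a leader for exactly one.

*Lemma 6.3:* The expected number of solos in $[0,K]$ is at most $24p'K$.

*Proof.* After a registration at $x$, the latest boundaries of both counters lie in $[x,x+m+p']$. Let Δ be the distance between them, which is initially 0. The next registration occurs at a fresh $\mathrm{Exp}(1)$ distance $E$ after the earlier boundary.

If $E>\Delta$, both counters take this point, and the new distance $\Delta'$ is at most $p'$. Otherwise the point is a solo, and $\Delta'$ is within $2p'$ of $m-\Delta+E$.

Let $V(y)=y(m+1-y)$. Since $V(m-y)+1=V(y)+V'(y)$ and $V(0)=0$,

$$\mathbb E\big[(V(m-\Delta+E)+1)\mathbf 1\{E\le\Delta\}\big]=\int_0^\Delta e^{y-\Delta}\big(V(y)+V'(y)\big)\,dy=V(\Delta).$$

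The function $V$ is $3m$-Lipschitz on $[-1/2,m+1]$. Given the past, therefore,

$$\mathbb E\big[V(\Delta')+\mathbf 1\{\text{solo}\}\big]\le V(\Delta)+6mp'.$$

The first $2l_1\le4/\alpha$ registrations include all those in $[0,K]$. Sum over them and use $V\ge0$ on $[0,m+1]$. □

The two counters thus share most of their random fluctuation. A small difference in their drifts is then enough to separate their class indices.

*Lemma 6.4:* Let $\chi\to\infty$. Fix $J$ and $\Lambda>7/(\mu\eta)$, and put $p_j=j\Lambda m\alpha$ for $1\le j\le J$. For any two of these values $p<p'$, uniformly in $x\in[5\eta K,K]$,

$$\mathbb P\big(\mathrm{rk}^p(x)=\mathrm{rk}^{p'}(x)\big)\le\frac{24J\Lambda}{(\mu\eta\Lambda-7)^2}+o(1).$$

*Proof.* Let $I(y)$ be the indicator of $\bigcup_l(b_{l-1}^p,b_{l-1}^p+E_l^p]$, the set where the $p$-counter waits for a leader. It is predictable, so

$$M=\int_0^xI(y)\,\big(\Pi(dy)-dy\big)$$

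is the value of a martingale. Define $I'$ and $M'$ likewise for $p'$. By the martingale isometry, $\mathbb E(M-M')^2=\mathbb E\int_0^x|I-I'|\,dy$. This is the expected number of solos up to $x$, so Lemma 6.3 gives

$$\mathbb E(M-M')^2\le24p'K\le24J\Lambda m^2.\tag{11}$$

Let $n=\mathrm{rk}^p(x)\le l_1$ and $\Theta_n=\sum_{l\le n}\theta_l$. There are $n-1$ or $n$ leaders up to $x$, so $\int_0^xI$ is within 1 of $n-M$. The rest of $[0,x]$ has length within $m+p$ of $nm+\Theta_n$. Thus

$$|x-(m+1)n+M-\Theta_n|\le3m.\tag{12}$$

Since $p^2l_1=O(\chi^{-2})\to0$, (10) and Kolmogorov's inequality give

$$\max_{j\le l_1}|\Theta_j-p\mu(j-l_0)_+|\to0$$

in probability. By the law of large numbers, $b_{2l_0}^p<5\eta K$ with probability $1-o(1)$, and then $n>2l_0$.

The same statements hold for $p'$. If the two indices agree, subtract the two versions of (12). Outside an event of probability $o(1)$, we obtain

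$$|M-M'|\ge(p'-p)\mu l_0-7m\ge(\mu\eta\Lambda-7)m.$$

Now apply (11) and Chebyshev's inequality. □

*Theorem 6.3:* If $\chi\to\infty$, every algorithm with budget $o(\alpha^{-4})$ has accuracy $o(1)$.

*Proof.* Let $\Gamma$ be the contribution to the accuracy from the arms in $[5\eta K,K']$. The accuracy is at most $\Gamma+6\eta$.

For the values $p_j$ of Lemma 6.4, we have $p_j^2l_1\to0$ and $Tp_j^2/K^2=O(T\alpha^4)\to0$. By Lemma 6.1(b), the laws of $\Pi^{p_j}$ and Π are at total variation distance $o(1)$. By Lemma 6.1(a), the outputs on the two instances agree with probability $1-o(1)$. A point crosses $5\eta K$ with probability $o(1)$. So the output on Π satisfies, for every $j$,

$$\Gamma=\mathbb E\Big[\frac WK\,\#\{x\in\Pi\cap[5\eta K,K']:\mathrm{out}(x)=\mathrm{rk}^{p_j}(x)\}\Big]+o(1).$$

For each arm, the number of $j$ with $\mathrm{out}(x)=\mathrm{rk}^{p_j}(x)$ is at most 1 plus the number of pairs $j<j'$ whose indices at $x$ agree. Such agreement depends only on the points before $x$. The expected number of points at which it occurs is therefore the integral of its probability over $x$.

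Average over $j$ and use (2) and Lemma 6.4:

$$\Gamma\le\frac1J+O(\eta^{-1/2})\,\frac{J^2\Lambda}{(\mu\eta\Lambda-7)^2}+o(1).$$

Let $K\to\infty$, then $\Lambda\to\infty$, then $J\to\infty$, and finally $\eta\to0$. □

*Theorem 6.4:* For any $1/K\le\alpha=o(1)$, an algorithm with budget $o(K^2/\alpha^2)$ recovers the entire ranking with probability $o(1)$.

*Proof.* Take $\eta=1/10$ and $p_j=j\Lambda\alpha$ for $1\le j\le J$. Again $p_j^2l_1\to0$ and $Tp_j^2/K^2\to0$.

Consider two of these counters before their first solo, at an index in $(l_0,2l_0]$. With conditional probability at least $e^{-2}$, the next leader is at distance at least 1 from both boundaries. By (10), the new boundaries then differ by $\ln(1+p'/e)-\ln(1+p/e)\ge\Lambda\alpha/4$. The following registration is then a solo with probability at least $\Lambda\alpha/8$.

There are $\Omega(1/\alpha)$ disjoint pairs of such steps, and with probability $1-o(1)$ they all lie before $K'$. The first solo receives different classes from the two counters. So the two rankings agree on $[0,K']$ with probability at most $e^{-c\Lambda}+o(1)$, for an absolute $c>0$.

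Repeat the averaging in Theorem 6.3 with the score $W\mathbf 1\{\text{all arms in }[0,K']\text{ are correct}\}$. The success probability is at most $1/J+O(Je^{-c\Lambda})+o(1)$. Let $K$, Λ and $J$ tend to infinity in this order. □

### E. The Transition

*Theorem 6.5:* Fix $\gamma\in(0,1)$ and let $1/K\le\alpha=o(1)$.

(a) If $\limsup\chi<\chi_\gamma$, then $T^*=\Theta\big(K/\alpha^2+K/(\epsilon\alpha)\big)$.

(b) If $\liminf\chi>\chi_\gamma$, then

$$\Omega\Big(\frac1{\alpha^4}+\frac K{\epsilon\alpha}\Big)\le T^*\le O\Big(\frac1{\alpha^4}\Big(1+\frac{\ln^4K}{\chi^2}\Big)+\frac{K\ln^2K}{\epsilon\alpha}\Big).$$

*Proof.* For (a), apply Theorem 6.2 along subsequences on which χ converges. For a small fixed η, GRID has accuracy at least γ for all large $K$. It is private by Theorem 5.2, and Theorem 6.1 gives the lower bound.

For (b), recall that $K^2/\alpha=\alpha^{-4}/\chi^2$. Theorems 5.1 and 5.2 give the upper bound, and Theorem 6.1 gives the term $K/(\epsilon\alpha)$ of the lower bound.

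Suppose that $T^*=o(\alpha^{-4})$ along a subsequence. We may assume $\chi\to\chi_0\in(\chi_\gamma,\infty]$. If $\chi_0<\infty$, then $T^*=o(K^2/\alpha)$, and Theorem 6.2 bounds the limiting accuracy by $\Phi(\chi_0)<\gamma$. If $\chi_0=\infty$, the accuracy tends to zero by Theorem 6.3. Both cases contradict the definition of $T^*$. □

## VII. Conclusion

Because each boundary of an α-ranking is anchored at an arm, the cost of ranking most arms correctly jumps when α crosses an explicit multiple of $K^{-2/3}$. Above the transition, a fixed grid of spacing $\alpha+1/K$ is optimal up to a constant factor. Below it, the boundaries must be tracked, and sampling only the critical comparisons is optimal up to logarithmic factors. For constant ε and $\alpha\le(K\ln^2K)^{-2/3}$, it is optimal up to a constant factor.

The cost bounds are asymptotic and assume uniform qualities, and we report no experiments. Three questions remain open: the logarithmic factors near the transition and in the privacy term, the extension to other quality distributions, and a polynomial-time version of LAZY.

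## References

[1] S. Chen, D. Yu, F. Li, Z. Zou, W. Liang, and X. Cheng, "PPAR: A privacy-preserving adaptive ranking algorithm for multi-armed-bandit crowdsourcing," in *Proc. of IEEE/ACM IWQoS*, 2022.

[2] S. Katariya, L. Jain, N. Sengupta, J. Evans, and R. Nowak, "Adaptive sampling for coarse ranking," in *Proc. of AISTATS*, 2018.

[3] N. Karpov and Q. Zhang, "Batched coarse ranking in multi-armed bandits," in *Proc. of NeurIPS*, 2020.

[4] S. Katariya, A. Tripathy, and R. Nowak, "MaxGap bandit: Adaptive algorithms for approximate ranking," in *Proc. of NeurIPS*, 2019.

[5] B. Mason, L. Jain, A. Tripathy, and R. Nowak, "Finding all ε-good arms in stochastic bandits," in *Proc. of NeurIPS*, 2020.

[6] C. Tao, S. Blanco, J. Peng, and Y. Zhou, "Thresholding bandit with optimal aggregate regret," in *Proc. of NeurIPS*, 2019.

[7] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet, "Online sign identification: Minimization of the number of errors in thresholding bandits," in *Proc. of NeurIPS*, 2021.

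[8] R. Heckel, M. Simchowitz, K. Ramchandran, and M. J. Wainwright, "Approximate ranking from pairwise comparisons," in *Proc. of AISTATS*, 2018.

[9] C. Gao, "Phase transitions in approximate ranking," arXiv:1711.11189, 2017.

[10] T. Sajed and O. Sheffet, "An optimal private stochastic-MAB algorithm based on an optimal private stopping rule," in *Proc. of ICML*, 2019.

[11] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. of ACM STOC*, 2010.

[12] M. Jourdan and A. Azize, "Optimal best arm identification under differential privacy," arXiv:2510.17348, 2025.

[13] R. Pyke, "On renewal processes related to type I and type II counter models," *Ann. Math. Statist.*, vol. 29, 1958.

[14] B. Tsirelson, "Scaling limit, noise, stability," in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics, vol. 1840, Springer, 2004.

[15] E. Schertzer, R. Sun, and J. M. Swart, "Special points of the Brownian net," *Electron. J. Probab.*, vol. 14, 2009.

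[16] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Ann. Probab.*, vol. 47, 2019.
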